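# The score process under selective genotyping: the exact order of its Gaussian approximation in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study QTL mapping in a backcross, under the Haldane model, with additive effects, Gaussian noise and fixed selection thresholds. Rabier and Delmas proved that the score process converges weakly to a Gaussian process when the genetic map and the number of QTLs are fixed and the effects are of order $n^{-1/2}$. We bound the total variation distance between these two processes for every sample size, every map and every set of QTLs. The bound is sharp up to constants under the null hypothesis. When the thresholds lie on either side of the mean, it is also sharp in the worst case over effects of a given total size. On a fixed chromosome with $K$ equally spaced markers and total absolute effect $o(n^{-1/6})$, the distance tends to zero if and only if $K=o(n^{2/3})$, and we compute its limit in the critical window.

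## 1. Introduction

### 1.1. Context and goal of the study

Consider a backcross population, and represent a chromosome by $[0,T]$. Under the Haldane model, the genome of an individual is $X(t)=X(0)(-1)^{N(t)}$, where $X(0)$ is a uniform sign and $N$ is an independent standard Poisson process. The correlation and the recombination probability between two loci are
$$\rho(t,t')=e^{-2|t-t'|},\qquad r(t,t')=\{1-\rho(t,t')\}/2 .$$
The trait depends on $m\ge0$ Quantitative Trait Loci (QTLs), with locations $t_s^\star\in[0,T]$ and effects $q_s$:
$$Y=\mu+\sum_{s=1}^m q_sX(t_s^\star)+\sigma\varepsilon .$$
Here $\varepsilon$ is standard normal and independent of $X$. The null hypothesis $H_0$ is that there is no QTL.

There are $K\ge2$ markers, at $0=t_1<\dots<t_K\le T$. Under selective genotyping with thresholds $S_-\le S_+$, one observes $Y$ and
$$\bar X(t_k)=X(t_k)\,1_{Y\notin[S_-,S_+]},\qquad k=1,\dots,K,$$
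on $n$ independent individuals. The case $S_-=S_+$ gives complete data.

The main result of Rabier and Delmas [1, Theorem 2.2] concerns a fixed map, a fixed $m$, and effects $q_s=a_s/\sqrt n$. It states that the score process converges weakly to an explicit Gaussian process $V$. It also states that the finite-dimensional laws and the supremum of the likelihood ratio test (LRT) process converge to those of $V^2$.

Their method, the SgenoLasso, decorrelates the $K$ marker scores and treats them as a Gaussian linear model. It is used with $K$ large, and the selected set of loci is a discontinuous function of all the scores. Weak convergence at fixed $K$ does not cover this use. Our goal is to find out when the scores can be replaced by their Gaussian model in every event at once, that is, in total variation.

### 1.2. Earlier work

Interval mapping and the formal study of selective genotyping go back to Lander and Botstein [2]. The limiting process on a fixed map was studied in [3] for complete data, in [4] for selective genotyping with one QTL, and in [1] for several QTLs. The method was later extended in [5]. To our knowledge, the limit theorems in this line of work are all weak convergence results.

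General high-dimensional central limit theorems do not answer our question. Bounds over rectangles [6] or in Wasserstein distance [7] do not control total variation. The entropic bounds of [8, 9] assume log-concavity, and the results on random matrix products in [10, 11] assume a Gaussian matrix. Here each summand lives on finitely many lines, and under the alternative its weight depends on the genome.

Several ideas in the proofs are borrowed:

- Random weights improve the normal approximation to order $1/n$, as shown by Klartag and Sodin [12].
- Splitting off a smooth component is a classical route to total variation; see [13].
- Revealing one coordinate at a time is used in [8]. Lemma A.4 is a form of the Hellinger inequality of Kabanov, Liptser and Shiryaev [14].
- The complex products in the lower bound are those of McLeish [15].

### 1.3. Roadmap

Section 2 states the results. Theorem 2.1 gives the order of the distance, Corollary 2.2 characterizes the admissible maps, and Theorem 2.3 describes the transition. Corollary 2.4 treats the LRT process and recovers Theorem 2.2 of [1]. Section 3 discusses gene mapping. All proofs are in Supplement A below.

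## 2. Theoretical results

For $t\in[t_{k-1},t_k]$, define $\alpha(t)$ and $\beta(t)$ by
$$\mathbb E[X(t)\mid X(t_{k-1}),X(t_k)]=\alpha(t)X(t_{k-1})+\beta(t)X(t_k),$$
and set
$$u(t)=\alpha(t)\bar X(t_{k-1})+\beta(t)\bar X(t_k),\qquad \iota(t)=\alpha^2(t)+\beta^2(t)+2\alpha(t)\beta(t)\rho(t_{k-1},t_k).$$
Up to a factor free of the parameters, the likelihood of one observation in the model with one QTL at $t$ is
$$L_t(q,\mu,\sigma)=\frac{1+u(t)}2f_{(\mu+q,\sigma)}(Y)+\frac{1-u(t)}2f_{(\mu-q,\sigma)}(Y),\tag{1}$$
where $f_{(\mu,\sigma)}$ is the $\mathcal N(\mu,\sigma^2)$ density. Let $\Lambda_n(t)$ be the LRT statistic for $q=0$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put $s_\pm=(S_\pm-\mu)/\sigma$ and $\gamma=\Phi(s_-)+1-\Phi(s_+)$, and define
$$a=\gamma+s_+\varphi(s_+)-s_-\varphi(s_-),\qquad b=s_+^3\varphi(s_+)-s_-^3\varphi(s_-),\qquad w_4=\frac{3a+b}{a^2}.$$
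The constant $\mathcal A$ of [1] equals $\sigma^2a$. As in [1, Theorem 2.2], the score process is evaluated at the true $(\mu,\sigma)$:
$$S_n(t_k)=\sum_{j=1}^n\frac{(Y_j-\mu)\bar X_j(t_k)}{\sigma\sqrt{na}},\qquad S_n(t)=\frac{\alpha(t)S_n(t_{k-1})+\beta(t)S_n(t_k)}{\sqrt{\iota(t)}} .$$
Let $V_n$ be the Gaussian process that is interpolated between markers in the same way and satisfies
$$\mathbb EV_n(t_k)=\frac{\sqrt{na}}\sigma\sum_{s=1}^mq_s\rho(t_k,t_s^\star),\qquad \operatorname{Cov}\{V_n(t_k),V_n(t_l)\}=\rho(t_k,t_l).$$
When $q_s=a_s/\sqrt n$, this is the process $V$ of [1]. We study
$$d_n=\mathrm{TV}\{S_n(\cdot),V_n(\cdot)\}=\sup_B\big|\mathbb P\{S_n(\cdot)\in B\}-\mathbb P\{V_n(\cdot)\in B\}\big|,$$
where $B$ ranges over the Borel subsets of $C[t_1,t_K]$.

### 2.1. Main results

Set $r_1=1/2$ and $r_k=r(t_{k-1},t_k)$ for $k\ge2$. Define
$$\delta_k=\frac1{nr_k},\qquad\delta=\Big(\sum_{k=1}^K\delta_k^2\Big)^{1/2},\qquad\delta_{\max}=\max_k\delta_k,\qquad h=\frac1\sigma\sum_{s=1}^m|q_s| .$$
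The contributions of the map and of the effects to the error are
$$\Delta_{\rm map}=\frac Kn+\delta,\qquad\Delta_{\rm eff}=\sqrt K\,h^2+\sqrt n\,h^3 .$$

**Theorem 2.1.** *There are constants $c,C>0$, depending only on $(s_-,s_+)$, such that the following holds for every $n$, every $T$ and every map.*

*(i) For any number of QTLs, with any locations and effects,*
$$d_n\le C(\Delta_{\rm map}+\Delta_{\rm eff}).$$

*(ii) Under $H_0$, we have $d_n\ge c\min(1,\Delta_{\rm map})$.*

*(iii) Assume $S_-<\mu<S_+$. For every $h_0\ge0$, the supremum of $d_n$ over the QTL configurations with $h\le h_0$ is at least*
$$c\min\big(1,\ \Delta_{\rm map}+\sqrt K\,h_0^2+\sqrt n\,h_0^3\big).$$

Each of the four terms has its own origin. The term $\delta$ comes from marker intervals with few recombinants, since $1/\delta_k$ is the expected number of recombinants for $k\geq 2$. The term $K/n$ comes from the random scale that the phenotypes give to all the scores. The QTLs inflate this scale, which gives $\sqrt Kh^2$. Finally, selection makes the mean of the score nonlinear in the effects, which gives $\sqrt nh^3$.

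In the setting of [1], the theorem gives $d_n=O(1/n)$, and this order is attained under $H_0$. On a fixed map, the approximation remains valid for $h=o(n^{-1/6})$, whatever the number of QTLs. By (iii), this exponent cannot be improved when $S_-<\mu<S_+$.

From now on $\mu,\sigma,S_-,S_+$ are fixed and $n\to\infty$. The length $T$, the map and the QTLs may depend on $n$.

**Corollary 2.2.** *Assume that $\sqrt n\,h$ is bounded. Then $d_n\to0$ if and only if*
$$K=o(n)\qquad\text{and}\qquad\sum_{k=2}^Kr(t_{k-1},t_k)^{-2}=o(n^2).$$

The next theorem describes how the approximation breaks down as the map becomes dense.

**Theorem 2.3.** *(i) If $\delta_{\max}+K/n+\Delta_{\rm eff}\to0$ and $\delta\to\delta_\infty<\infty$, then*
$$d_n\longrightarrow2\Phi\Big(\frac{w_4\,\delta_\infty}{4\sqrt6}\Big)-1 .$$

*(ii) Let $T$ be fixed, $t_k=(k-1)T/(K-1)$ and $h=o(n^{-1/6})$. If $K^{3/2}/n\to x\in[0,\infty]$, then*
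$$d_n\longrightarrow2\Phi\Big(\frac{w_4\,x}{4\sqrt6\,T}\Big)-1 .$$
*In particular, $d_n\to0$ if and only if $K=o(n^{2/3})$.*

### 2.2. The LRT process

**Corollary 2.4.** *Assume that $\sqrt n\,h$ and $\max_k(t_k-t_{k-1})$ are bounded, and that $\Delta_{\rm map}\to0$. Let the likelihood be maximized over a fixed compact subset of $\mathbb R^2\times(0,\infty)$ whose interior contains $(0,\mu,\sigma)$. Then the data and $V_n$ can be defined on one probability space so that*
$$\mathbb P\{S_n(t)=V_n(t)\text{ for all }t\}\to1,\qquad\sup_{t\in[t_1,t_K]}|\Lambda_n(t)-V_n^2(t)|\to0\ \text{ in probability}.$$

Taking a fixed map, fixed QTL locations and $q_s=a_s/\sqrt n$ gives the three conclusions of [1, Theorem 2.2].

## 3. Consequences for gene mapping

Let $AA^\top$ be the Cholesky decomposition of the matrix $(\rho(t_k,t_l))_{k,l}$. The SgenoLasso is computed from $A^{-1}(S_n(t_k))_k$. By maximal coupling, this vector is equal to a Gaussian vector with mean $A^{-1}(\mathbb EV_n(t_k))_k$ and identity covariance, outside an event of probability $d_n$. Any guarantee proved in the Gaussian model therefore holds for the actual scores, with a loss of at most $C(\Delta_{\rm map}+\Delta_{\rm eff})$ in probability. This applies to prediction and to variable selection, for any penalty and any tuning rule based on the scores.

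Selective genotyping also helps the approximation. For a given expected number $n\gamma$ of genotyped individuals, the argument of $\Phi$ in Theorem 2.3 is proportional to $\gamma w_4$. This factor is $3$ for complete data, and about $1.27$ for symmetric selection with $\gamma=0.2$.

If $K>n$, the score vector lies in a finite union of proper subspaces, so $d_n=1$. This is the case for the dense map simulated in [1]. The SgenoLasso may still perform well there, but its guarantees cannot be imported from the Gaussian model by the argument above.

Our results do not cover thresholds that move with $n$, or scores computed with estimated $(\mu,\sigma)$.

## Supplement A: Proofs

The proof of Theorem 2.1 has five parts: preliminaries (A.1), smoothing (A.2), the study of one marker given the previous ones (A.3), the upper bound (A.4), and the lower bounds (A.5). The other results are proved in A.6 and A.7. The moment calculations are postponed to A.8.

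### A.1. Preliminaries

By rescaling, we take $\mu=0$ and $\sigma=1$. Constants $c,C$ depend only on $(s_-,s_+)$, and on $p$ when an $L^p$ norm is involved.

Write $\mathrm{He}_i$ for the Hermite polynomials, and $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Recall that $\mathrm{TV}\le\mathsf H$, and that $\mathsf H^2$ is convex and is subadditive over products. We use three further standard facts.

**(F1)** (Marcinkiewicz–Zygmund.) For i.i.d. $\xi_j$ and $p\ge2$,
$$\Big\|n^{-1}\sum_{j=1}^n(\xi_j-\mathbb E\xi_j)\Big\|_p\le C_pn^{-1/2}\|\xi_1\|_p.$$

**(F2)** ([16, Lemma 2.7] with $p=6$.) Let $\xi$ have i.i.d. centered entries of variance one, and let $Q$ be an orthogonal projection of rank at most $n$. Then
$$\mathbb E|\xi^\top Q\xi-\operatorname{tr}Q|^6\le C\{(n\,\mathbb E\xi_1^4)^3+n\,\mathbb E\xi_1^{12}\}.$$

**(F3)** (Hypercontractivity [17, Chapter 5].) On polynomials of degree at most four in a standard Gaussian vector, the $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension.

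**Decorrelation.** Put $G=\sum_sq_sX(t_s^\star)$, so that $|G|\le h$. Put
$$W=w(Y),\qquad w(y)=y\,1_{y\notin[s_-,s_+]}/\sqrt a .$$
The functions $\psi_\ell(x)=\mathbb E\,w(x+\varepsilon)^\ell$ are smooth, with $\psi_\ell^{(i)}(0)=\mathbb E[w(\varepsilon)^\ell\mathrm{He}_i(\varepsilon)]$. Integration by parts gives
$$\psi_1'(0)=\sqrt a,\quad\psi_1'''(0)=b/\sqrt a,\quad\psi_2(0)=1,\quad\psi_2''(0)=2+b/a,\quad\psi_4(0)=w_4\ge1.\tag{2}$$

Let $X_k=X(t_k)$, $X_0=1$ and $B_k=1_{X_k\ne X_{k-1}}$. The $B_k$ are independent Bernoulli$(r_k)$ variables. Define
$$\eta_k=\frac{r_k-B_k}{\sqrt{r_k(1-r_k)}},\qquad U_k=X_{k-1}\eta_k=\frac{X_k-(1-2r_k)X_{k-1}}{2\sqrt{r_k(1-r_k)}} .$$
The $U_k$ are orthonormal, and $(U_k)_k=A^{-1}(X_k)_k$. An additional index $j$ will refer to individual $j$.

Both processes are the same function of their values at the markers. Hence
$$d_n=\mathrm{TV}\{Z,\mathcal N(\nu,I_K)\},$$
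where
$$Z_k=\frac1{\sqrt n}\sum_{j=1}^nW_jU_{jk},\qquad\nu_k=\sqrt{na}\,\theta_k,\qquad\theta_k=\mathbb E[GU_k].$$
By Bessel's inequality, $\sum_k\theta_k^2\le h^2$, so $|\nu|^2\le nh^2$.

**Conditional quantities.** Lemmas A.1 to A.5 are stated under the assumption
$$\delta_{\max}+K/n+\Delta_{\rm eff}\le c_0.\tag{S}$$
The small constant $c_0$ depends only on $(s_-,s_+)$. It will be decreased finitely many times, which does not affect the other constants. Under (S), both $h$ and $1/n$ are small. Set
$$\bar h=h+n^{-1/2},\qquad\lambda_k=\delta_k+h^2,\qquad\Delta_1=\Delta_{\rm eff}+\sqrt K/n,\qquad D=\frac1n\sum_{j=1}^nW_j^2 .$$
Since $\delta_k\ge2/n$, we have $\bar h^2\le2\lambda_k$. We also have $\sqrt K\,\bar h^2\le2\Delta_1$.

Let $g_1,\dots,g_K$ be independent standard normal variables, independent of the data, and put
$$\tilde Z_k=Z_k+\delta_k^3g_k .$$
Let $\mathcal F_k$ be generated by all the $Y_j$, and by the $X_{jl}$ and $g_l$ with $l\le k$. Given $\mathcal F_{k-1}$, the variables $B_{jk}$ are independent Bernoulli$(p_{jk})$, where
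$$p_k=\mathbb P(B_k=1\mid Y,X_1,\dots,X_{k-1}).$$
Thus $Z_k$ is conditionally a sum of independent terms. Let $\mu_k$, $v_k$ and $\kappa_{\ell,k}$ be its conditional mean, variance and $\ell$-th cumulant. Let $L_{\ell,k}$ be the sum of the conditional $\ell$-th absolute central moments of its $n$ terms.

Finally, fix the interval $I=[s_++1,s_++2]$. On $I$, the conditional density of $Y$ given $X$ is at least $c$.

**Lemma A.1.** *For every $p\ge2$:*

*(a) $|\mathbb ED-1|\le Ch^2$ and $\|D-\mathbb ED\|_p\le Cn^{-1/2}$;*

*(b) $\sum_k\mathbb E(\mu_k-D\nu_k)^2\le C(h^4+nh^6)$;*

*(c) $\|v_k-D\|_p\le Ch\bar h$;*

*(d) $\|\kappa_{3,k}\|_p+\|\kappa_{4,k}-w_4\delta_k\|_p\le C\bar h\sqrt{\delta_k}$;*

*(e) $\|L_{\ell,k}\|_p\le C\delta_k^{\ell/2-1}$ for $4\le\ell\le8$;*

*(f) $p_k(1-p_k)\ge cr_k$ on the event $\{Y\in I\}$.*

The proof is in Section A.8.

### A.2. Smoothing

The added noise can be absorbed by a small change of the weights $W_j$.

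**Lemma A.2.** $\mathrm{TV}(Z,\tilde Z)\le C\sum_k\delta_k^3$.

*Proof.* Fix a density $f_0$ supported in $I/\sqrt a$ whose square root is Lipschitz on $\mathbb R$. There is a constant $p_0>0$ such that the conditional law of $W$ given $X$ dominates $p_0f_0$. We may therefore generate the weights as follows. Mark each individual independently with probability $p_0$, independently of the genomes, and let $J$ be the marked set. Given $J$, the genomes and the unmarked weights, the vector $W_J=(W_j)_{j\in J}$ has i.i.d. entries with density $f_0$. By subadditivity of $\mathsf H^2$,
$$\mathrm{TV}(W_J,W_J+y)\le C|y|\qquad\text{for }y\in\mathbb R^J.\tag{3}$$

Let $\mathbf c_k=(U_{jk}/\sqrt n)_{j\in J}$, and let $\hat{\mathbf c}_k$ be its projection on the orthogonal complement of $\mathbf c_1,\dots,\mathbf c_{k-1}$. Define the events
$$\mathcal O_l=\{|J|\ge p_0n/2,\ \ |\hat{\mathbf c}_k|^2\ge p_0/8\text{ for all }k\le l\}.$$
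By (S), we may assume $K\le p_0n/4$.

Condition on $J$, with $|J|\ge p_0n/2$, and on the markers before $k$. We do not condition on the phenotypes. Then $n|\hat{\mathbf c}_k|^2$ is a quadratic form in the i.i.d. variables $\eta_{jk}$. Its matrix is a projection of rank between $p_0n/4$ and $n$. Since $\mathbb E|\eta_k|^\ell\le Cr_k^{1-\ell/2}$ for $\ell=4,12$, (F2) bounds the conditional probability of $\{|\hat{\mathbf c}_k|^2<p_0/8\}$ by
$$Cn^{-6}\{(n/r_k)^3+n/r_k^5\}\le C\delta_k^3 .$$
Also $\mathbb P(|J|<p_0n/2)\le e^{-cn}\le C\delta_1^3$. Hence $\mathbb P(\mathcal O_K^c)\le C\sum_k\delta_k^3$.

Next we construct vectors dual to the $\mathbf c_k$. Fix $k$. Set $y^{(k)}=\hat{\mathbf c}_k/|\hat{\mathbf c}_k|^2$ on $\mathcal O_k$, and for $l>k$ set, on $\mathcal O_l$,
$$y^{(l)}=y^{(l-1)}-\langle y^{(l-1)},\mathbf c_l\rangle\,\hat{\mathbf c}_l/|\hat{\mathbf c}_l|^2 .$$
By induction, $y^{(l)}$ lies in the span of $\mathbf c_1,\dots,\mathbf c_l$, and $\langle y^{(l)},\mathbf c_i\rangle=1_{i=k}$ for $i\le l$. Moreover,
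$$|y^{(l)}|^2=|y^{(l-1)}|^2+\langle y^{(l-1)},\mathbf c_l\rangle^2/|\hat{\mathbf c}_l|^2 .$$
Given $J$ and the markers before $l$, the squared inner product has mean $|y^{(l-1)}|^2/n$. It follows that
$$\mathbb E\big[|y^{(l)}|^21_{\mathcal O_l}\big]\le\Big(1+\frac8{p_0n}\Big)\mathbb E\big[|y^{(l-1)}|^21_{\mathcal O_{l-1}}\big].$$
So $y_k:=y^{(K)}$ satisfies $\mathbb E[|y_k|^21_{\mathcal O_K}]\le8e^2/p_0$.

On $\mathcal O_K$, adding $\sum_k\delta_k^3g_ky_k$ to $W_J$ turns $Z$ into $\tilde Z$. Apply (3) conditionally on $J$, the genomes, the unmarked weights and the $g_k$. Taking expectations gives the lemma. ∎

### A.3. One marker given the previous ones

Define
$$f_k=\varphi\cdot\Big(1+\frac{w_4\delta_k}{24}\mathrm{He}_4\Big).$$
Since $\mathrm{He}_4\ge-6$, under (S) this is a density and $f_k\ge\varphi/2$. Let $\zeta=(\zeta_k)$ have independent coordinates with densities $f_k$, independently of everything else.

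We have $\int(1+z^2)f_k'(z)^2/f_k(z)\,dz\le C$, so the Fisher informations for location and scale are bounded. Consequently, for $x,x'\in[3/4,5/4]$ and $y,y'\in\mathbb R$,
$$\mathsf H\big(y+\sqrt x\,\zeta_k,\ y'+\sqrt{x'}\,\zeta_k\big)\le C(|y-y'|+|x-x'|).\tag{4}$$

Let $\bar D$ be the point of $[3/4,5/4]$ nearest to $D$. Let $P_k$ be the law of $\tilde Z_k$ given $\mathcal F_{k-1}$, and let $Q_k$ be the law of $\bar D\nu_k+\bar D^{1/2}\zeta_k$ given $\mathcal F_0$. Put
$$\mathcal E^2=\sum_k\mathbb E\,\mathsf H^2(P_k,Q_k).$$

**Lemma A.3.** *We have*
$$\mathcal E^2\le C\sum_k\big\{\lambda_k^{5/2}+\bar h^2\delta_k+\mathbb E(v_k-D)^2\big\}+C(h^4+nh^6).\tag{5}$$
*In particular,*
$$\mathcal E^2\le C\big(\delta_{\max}^{1/2}\delta^2+\delta\Delta_1+\Delta_1^2\big).\tag{6}$$

*Proof.* Fix $k$, and drop it from $\lambda_k$, $v_k$, $\kappa_{\ell,k}$ and $L_{\ell,k}$. Put $\bar\lambda=\lambda^{0.9}$. Let $\Omega$ be the event on which
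$$|D-1|\le\tfrac14,\qquad|v-1|\le\tfrac14,\qquad|\kappa_3|\le\bar\lambda,\qquad L_\ell\le\bar\lambda^{\ell/2-1}\quad(4\le\ell\le8).$$
Lemma A.1 and Markov's inequality with $p=30$ give $\mathbb P(\Omega^c)\le C\lambda^3$. Since $\mathsf H^2\le2$, it suffices to work on $\Omega$.

Let $\Psi$ be the conditional characteristic function of $Z_k-\mu_k$, and let $\omega_0=\bar\lambda^{-1/8}$.

*Low frequencies.* On $\Omega$, each centered summand has variance at most $L_4^{1/2}\le\bar\lambda^{1/2}$. For $|\omega|\le\omega_0$, its characteristic function is therefore within $1/2$ of $1$. The eighth derivative of the logarithm of this function is then bounded by $C$ times the eighth moment of the summand. Taylor's formula gives
$$\log\Psi(\omega)=-\frac{v\omega^2}2+\Gamma(\omega)+O(\bar\lambda^3\omega^8),\qquad\Gamma(\omega)=\sum_{\ell=3}^7\kappa_\ell\frac{(i\omega)^\ell}{\ell!}.$$
Since $|\kappa_\ell|\le CL_\ell$, we have $|\Gamma(\omega)|\le C\bar\lambda(1+|\omega|^7)\le C$ in this range. Hence
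$$\Psi(\omega)e^{-\delta_k^6\omega^2/2}=e^{-v\omega^2/2}\Big\{1+\Gamma+\tfrac12\Gamma^2+O\big(\bar\lambda^3(1+|\omega|^{21})\big)\Big\}.\tag{7}$$

*High frequencies.* We have
$$|\Psi(\omega)|^2=\prod_{j=1}^n\Big[1-2p_{jk}(1-p_{jk})\Big\{1-\cos\frac{\omega W_j}{\sqrt{nr_k(1-r_k)}}\Big\}\Big],$$
and the factors are i.i.d. The lower bound on the density of $Y$ gives $\mathbb E[1_{Y\in I}(1-\cos xW)]\ge c\min(1,x^2)$. With Lemma A.1(f), this yields
$$\mathbb E|\Psi(\omega)|^2\le\exp\{-c\min(\omega^2,1/\delta_k)\}.$$
Therefore
$$\mathbb E\int_{|\omega|>\omega_0}|\Psi(\omega)|^2e^{-\delta_k^6\omega^2}d\omega\le Ce^{-c\omega_0^2}+C\delta_k^{-3}e^{-c/\delta_k}\le C\bar\lambda^6.\tag{8}$$

*Passage to densities.* Let $\mathsf p$ be the conditional density of $\tilde Z_k-\mu_k$. Let $\mathsf e$ be the real function with Fourier transform $e^{-v\omega^2/2}(1+\Gamma+\Gamma^2/2)$. By (7), (8) and Plancherel's identity,
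$$\mathbb E\Big[1_\Omega\int(\mathsf p-\mathsf e)^2\Big]\le C\bar\lambda^6 .$$
Both functions have integral one, and $\mathsf p\ge0$. So for any $x_0>0$,
$$\int|\mathsf p-\mathsf e|=2\int(\mathsf e-\mathsf p)_+\le2\Big\{2x_0\int(\mathsf p-\mathsf e)^2\Big\}^{1/2}+2\int_{|x|>x_0}|\mathsf e| .$$
Taking $x_0=\lambda^{-0.4}$ gives $\mathbb E[1_\Omega\int|\mathsf p-\mathsf e|]\le C\lambda^{5/2}$.

On $\Omega$,
$$\sqrt v\,\mathsf e(\sqrt v\,x)=\varphi(x)\Big\{1+\frac{\kappa_3}{6v^{3/2}}\mathrm{He}_3(x)+\frac{\kappa_4}{24v^2}\mathrm{He}_4(x)+R(x)\Big\},$$
where $R$ is a polynomial of degree at most $14$ with coefficients $O(\bar\lambda^{3/2})$. Let $\mathsf f$ be the density of $\sqrt v\,\zeta_k$, with $v$ held fixed. The triangle inequality through $\sqrt{\mathsf e_+}$ gives
$$\mathsf H^2(\mathsf p,\mathsf f)\le2\int|\mathsf p-\mathsf e|+2\int\frac{(\mathsf e-\mathsf f)^2}{\mathsf f}.$$
Because $f_k\ge\varphi/2$, the last integral is at most
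$$C\{\kappa_3^2+(\kappa_4-w_4\delta_k)^2+\delta_k^2(v-1)^2+\bar\lambda^3\}.$$
By Lemma A.1, this has mean at most $C(\bar h^2\delta_k+\lambda^{5/2})$.

Now use (4) to replace the location and variance $(\mu_k,v)$ by $(D\nu_k,D)$. Summing over $k$ and applying Lemma A.1(b) proves (5). Inequality (6) follows from Lemma A.1(c), $\sum_k\delta_k\le\sqrt K\delta$ and $\sqrt K\,\bar h^2\le2\Delta_1$. ∎

### A.4. The upper bound

**Lemma A.4.** $\mathrm{TV}(\tilde Z,\ \bar D\nu+\bar D^{1/2}\zeta)\le\sqrt5\,\mathcal E$.

*Proof.* Let $\bar P_k$ be the law of $\tilde Z_k$ given $\mathcal F_0$ and $\tilde Z_1,\dots,\tilde Z_{k-1}$. Put $e_k=\mathsf H^2(\bar P_k,Q_k)$. Since $Q_k$ is $\mathcal F_0$-measurable, convexity gives $\sum_k\mathbb Ee_k\le\mathcal E^2$.

Let $R_k$ be the square root of the ratio of the densities of $Q_k$ and $\bar P_k$, evaluated at $\tilde Z_k$. Put $\Pi_k=R_1\cdots R_k$. Under the conditioning that defines $\bar P_k$, the variable $R_k-1$ has mean $-e_k/2$ and second moment at most $e_k$.

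For $x,y\ge0$, we have
$$(1-xy)_+^2\le(1-x)_+^2-2x(1-x)_+(y-1)+(y-1)^2 .$$
For $x\le1$ this follows by expanding the square, and for $x>1$ it follows from $(1-xy)_+\le(1-y)_+$. Since $x(1-x)_+\le1/4$, induction on $k$ gives $\mathbb E(1-\Pi_K)_+^2\le\frac54\mathcal E^2$. The distance in the lemma is at most
$$\mathbb E(1-\Pi_K^2)_+\le2\,\mathbb E(1-\Pi_K)_+\le\sqrt5\,\mathcal E.\qquad∎$$

It remains to average over the random scale. Let $\mathsf n_x$ be the density of $\mathcal N(x\nu,xI_K)$, and let $\bar{\mathsf n}=\mathbb E\,\mathsf n_{\bar D}$. Dots denote derivatives in $x$. Put
$$K^*=K+|\nu|^2,\qquad\Xi=K^*(n^{-1}+h^4)\le K/n+h^2+Kh^4+nh^6 .$$

**Lemma A.5.** *We have*
$$\int\Big|\bar{\mathsf n}-\mathsf n_1-\mathbb E[D-1]\,\dot{\mathsf n}_1-\tfrac12\mathbb E[(D-1)^2]\,\ddot{\mathsf n}_1\Big|\le C\,\Xi^{3/2},$$
*together with*
$$c\sqrt K\le\int|\dot{\mathsf n}_1|\le C\sqrt{K^*},\qquad cK\le\int|\ddot{\mathsf n}_1|\le CK^* .$$

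*Proof.* At the point $z=x\nu+\sqrt x\,g$,
$$\partial_x\log\mathsf n_x=\frac{|g|^2-K}{2x}+\frac{\langle g,\nu\rangle}{\sqrt x},\qquad\partial_x^2\log\mathsf n_x=\frac K{2x^2}-\frac{|z|^2}{x^3}.$$
Let $g$ be standard normal and $x\in[3/4,5/4]$. The first derivative has $L^p$ norms $O(\sqrt{K^*})$, and the second and third have $L^p$ norms $O(K^*)$. Hence $\int|\partial_x^i\mathsf n_x|\le C(K^*)^{i/2}$ for $i\le3$.

By Taylor's formula,
$$\int\big|\mathsf n_{\bar D}-\mathsf n_1-(D-1)\dot{\mathsf n}_1-\tfrac12(D-1)^2\ddot{\mathsf n}_1\big|\le C(K^*)^{3/2}|D-1|^3$$
when $|D-1|\le1/4$. Otherwise the same bound holds term by term. Taking expectations and using Lemma A.1(a) gives the expansion.

The ratios $\dot{\mathsf n}_1/\mathsf n_1$ and $\ddot{\mathsf n}_1/\mathsf n_1$ are polynomials in $g$, with leading terms $|g|^2/2$ and $|g|^4/4$. Their Hermite expansions contain, respectively,
$$\tfrac12\sum_k\mathrm{He}_2(g_k)\qquad\text{and}\qquad\tfrac12\sum_{k<l}\mathrm{He}_2(g_k)\mathrm{He}_2(g_l).$$
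Their squared $L^2$ norms are therefore at least $K/2$ and $K(K-1)/2$. The lower bounds follow from (F3). ∎

**Proof of Theorem 2.1(i).** We may assume $\Delta_{\rm map}+\Delta_{\rm eff}\le c_0$, which implies (S). Since $\mathsf H^2(f_k,\varphi)\le C\delta_k^2$, we have $\mathrm{TV}\{\zeta,\mathcal N(0,I_K)\}\le C\delta$. Lemmas A.2 and A.4 then give
$$|d_n-\mathrm{TV}(\bar{\mathsf n},\mathsf n_1)|\le C(\mathcal E+\delta).\tag{9}$$
By (6), $\mathcal E\le C(\delta+\Delta_1)$. By Lemmas A.5 and A.1(a),
$$\mathrm{TV}(\bar{\mathsf n},\mathsf n_1)\le C(\sqrt{K^*}h^2+\Xi)\le C(K/n+\Delta_{\rm eff}).\qquad∎$$

### A.5. The lower bounds

**Lemma A.6.** *If $\Delta_{\rm map}+\Delta_{\rm eff}\le c_0$, then $\Delta_{\rm map}\le C_1(d_n+\Delta_{\rm eff}+1/n)$, where $C_1$ depends only on $(s_-,s_+)$.*

*Proof.* We first bound $\delta$. Choose $F(z)=\sum_{l=0}^2\phi_l\cos(lz)$ with
$$\sum_l\phi_le^{-l^2/2}=\sum_l\phi_ll^2e^{-l^2/2}=0,\qquad\sum_l\phi_ll^4e^{-l^2/2}=24/w_4 .$$
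This Vandermonde system has a solution. We have
$$\mathbb E\cos\{l(y+\sqrt x\zeta_k)\}=\cos(ly)\,e^{-l^2x/2}\,(1+w_4\delta_kl^4x^2/24).$$
Hence, for all $y$ and all $x\in[3/4,5/4]$,
$$\mathbb EF(y+\sqrt x\zeta_k)=\delta_k+O\{y^2+(x-1)^2+\delta_k^2\}.$$

Put $\xi_k=\mathbb E[F(\tilde Z_k-\nu_k)\mid\mathcal F_{k-1}]$. Comparing $P_k$ with $Q_k$, we obtain
$$\mathbb E|\xi_k-\delta_k|\le C\{\mathbb E\,\mathsf H(P_k,Q_k)+(1+\nu_k^2)(n^{-1}+h^4)+\delta_k^2\}.$$
By the Cauchy–Schwarz inequality,
$$\mathcal R:=\sum_k\frac{\delta_k}\delta\,\mathbb E|\xi_k-\delta_k|\le C(\mathcal E+\Delta_1+\delta^2).$$

Consider the products
$$\Pi_k=\prod_{l\le k}\Big\{1+i\,\frac{\delta_l}\delta F(\tilde Z_l-\nu_l)\Big\}.$$
They satisfy $|\Pi_k|\le\exp(\|F\|_\infty^2/2)$ and
$$\mathbb E\Pi_k-1=i\sum_{l\le k}\frac{\delta_l}\delta\,\mathbb E[\Pi_{l-1}\xi_l]=i\sum_{l\le k}\frac{\delta_l^2}\delta\,\mathbb E\Pi_{l-1}+O(\mathcal R).$$
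This first shows that $|\mathbb E\Pi_k-1|\le C(\delta+\mathcal R)$ for all $k$. Substituting this bound back gives
$$\mathbb E\Pi_K=1+i\delta+O(\delta^2+\mathcal R).$$
Under $\mathcal N(\nu,I_K)$, the same bounded product has mean $1$. With Lemma A.2 and (6), it follows that
$$\delta\le C\big(d_n+\delta^{5/4}+\sqrt{\delta\Delta_1}+\Delta_1\big).$$
For $c_0$ small, this implies $\delta\le C(d_n+\Delta_1)$.

We now bound $K/n$. We have $\mathbb E(D-1)^2\ge\operatorname{Var}(W^2)/n\ge c/n$. Lemma A.5 therefore gives
$$\mathrm{TV}(\bar{\mathsf n},\mathsf n_1)\ge cK/n-C\Delta_{\rm eff}-C(K/n+\Delta_{\rm eff})^{3/2}.$$
For $c_0$ small, (9) yields $K/n\le C(d_n+\delta+\Delta_1)$.

Together, the two bounds give $\Delta_{\rm map}\le C(d_n+\Delta_{\rm eff}+\sqrt K/n)$. We conclude with $C\sqrt K\le(K+C^2)/2$. ∎

Maps with a large $\Delta_{\rm map}$ are handled by deleting markers, which cannot increase $d_n$.

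**Lemma A.7.** *Let $\Delta_{\rm map}\ge x>0$. Then either $d_n\ge4^{-1/x}$, or the map formed by the first $K'$ markers has $\Delta_{\rm map}\in[x,3x]$ for some $K'\ge2$.*

*Proof.* Suppose that $\delta_k\ge x$ for some $k\ge2$. With probability $(1-r_k)^n\ge4^{-nr_k}\ge4^{-1/x}$, no individual recombines between $t_{k-1}$ and $t_k$. In that case $S_n(t_{k-1})=S_n(t_k)$, which has probability zero for $V_n$.

Otherwise all $\delta_k<x$, because $2/n=\delta_1\le\delta_2$. The first two markers then give a value of $\Delta_{\rm map}$ below $3x$, and each further marker adds less than $2x$. ∎

**Proof of Theorem 2.1(ii).** By Lemma A.7 with $x=c_0/3$, we may assume $\Delta_{\rm map}\le c_0$. If $n\Delta_{\rm map}\ge2C_1$, Lemma A.6 gives the result. Otherwise $r_2\ge1/(2C_1)$, and it suffices to prove $d_n\ge c/n$.

Let $O$ be either $X_1$ or $(X_1-X_2)/(2\sqrt{r_2})$. In both cases $O$ is bounded, symmetric, independent of $W$, and has variance one. The sum $n^{-1/2}\sum_jW_jO_j$ is a linear function of the scores, and the same function of $V_n$ is standard normal. Taylor's formula gives
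$$\mathbb E\cos\Big(n^{-1/2}\sum_jW_jO_j\Big)=e^{-1/2}\Big\{1+\frac{w_4\mathbb EO^4-3}{24n}+O(n^{-2})\Big\}.$$
The two values of $\mathbb EO^4$ are $1$ and $1/r_2\ge2$. Since $w_4\ge1$, one of the two numerators has absolute value at least $1/2$. As $n\ge1/c_0$ is large, $d_n\ge c/n$. ∎

**Proof of Theorem 2.1(iii).** Let $d^*$ be the supremum. By (ii), we may assume $\Delta_{\rm map}\le c_0/2$, and then $\Delta_{\rm map}\le Cd^*$. Decreasing $h_0$ if necessary, we may also assume $\sqrt Kh_0^2+\sqrt nh_0^3\le c_0/2$. Take one QTL at $t_1$ with effect $h=h_0$. The assumption $s_-<0<s_+$ gives $b>0$.

By (2), the variable $WX_1$ has mean
$$\frac{\psi_1(h)-\psi_1(-h)}2=\sqrt a\,h+\frac{b\,h^3}{6\sqrt a}+O(h^5).$$
Its variance is $1+O(h^2)$, its third cumulant is $O(h)$, and its fourth moment is bounded. Expanding its characteristic function gives
$$\mathbb E\sin(Z_1-\nu_1)\ge c\sqrt nh^3-C(h/\sqrt n+1/n)\ge c'\sqrt nh^3-C'/n .$$
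This expectation is zero in the Gaussian model. Hence
$$\sqrt nh^3\le Cd^*,\qquad h^2\le\sqrt nh^3+1/n\le Cd^* .$$

Put $x=\sqrt Kh^2$. For $k\ge2$, the variable $B_k$ is independent of $(Y,X_1,\dots,X_{k-1})$, so $v_k=D$. Thus (5), with Lemma A.1(c) for $k=1$, gives
$$\mathcal E\le C\big(d^*+\sqrt h\,x+\sqrt{d^*x}\big).$$
By (2), $\mathbb ED-1\ge ch^2$. Lemma A.5 then gives
$$\mathrm{TV}(\bar{\mathsf n},\mathsf n_1)\ge cx-C\Xi\ge cx-C(d^*+x^2).$$
Inserting these bounds in (9), we find
$$x\le C\big(d^*+\sqrt h\,x+\sqrt{d^*x}+x^2\big).$$
For $c_0$ small, this implies $x\le Cd^*$. ∎

### A.6. Proofs of Corollary 2.2 and Theorem 2.3

**Proof of Corollary 2.2.** The stated condition is equivalent to $\Delta_{\rm map}\to0$. Since $\Delta_{\rm eff}=O(\sqrt K/n)$, it is sufficient by Theorem 2.1(i).

Conversely, suppose that $\Delta_{\rm map}\ge x$ along a subsequence, with $0<x\le c_0/4$. Apply Lemma A.7. In its first case, $d_n\ge4^{-1/x}$. In its second case, the reduced map has $K'\le n$, so its $\Delta_{\rm eff}$ is $O(n^{-1/2})$. Lemma A.6 then gives $d_n\ge x/C_1-o(1)$. ∎

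**Proof of Theorem 2.3.** (i) Assumption (S) holds for large $n$. By (6), $\mathcal E\to0$. Also $\sum_k\delta_k^3\le\delta_{\max}\delta^2\to0$ and $\Xi\to0$. By (4) and subadditivity,
$$\mathrm{TV}(\bar D\nu+\bar D^{1/2}\zeta,\ \nu+\zeta)\le C\sqrt{K^*}\,\mathbb E|D-1|\le C\sqrt\Xi\to0 .$$
With Lemmas A.2 and A.4, we obtain
$$d_n=\mathrm{TV}\{\zeta,\mathcal N(0,I_K)\}+o(1)=\mathbb E\Big(1-\prod_k(1+\chi_k)\Big)_++o(1),\qquad\chi_k=\frac{w_4\delta_k}{24}\mathrm{He}_4(g_k).$$

Let $\varsigma=w_4\delta_\infty/\sqrt{24}$. Since $\mathbb E\,\mathrm{He}_4(g_k)^2=24$ and $\delta_{\max}\to0$, Lyapunov's theorem gives $\sum_k\chi_k\Rightarrow\mathcal N(0,\varsigma^2)$. Moreover, $\sum_k\chi_k^2\to\varsigma^2$ and $\sum_k|\chi_k|^3\to0$ in probability. So the logarithm of the product converges in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. The function $y\mapsto(1-e^y)_+$ is bounded and continuous, and its mean under this law is $2\Phi(\varsigma/2)-1$.

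(ii) If $x<\infty$, then $K=O(n^{2/3})$, so $\delta_{\max}+K/n+\Delta_{\rm eff}\to0$. Also $\delta\to x/T$, and (i) applies.

If $x=\infty$, fix $y>0$ and keep one marker out of every $\lceil K/(yn)^{2/3}\rceil$, starting from $t_1$. The reduced map satisfies (i) with $\delta_\infty=y/T$. This bounds $\liminf d_n$ from below, and letting $y\to\infty$ gives $d_n\to1$. The last assertion follows by passing to subsequences. ∎

### A.7. Proof of Corollary 2.4

In this section, constants may also depend on the compact parameter set $\Theta$ and on the bound on the marker gaps. Write $\vartheta=(q,\mu,\sigma)$ for a generic parameter, and $\vartheta_0=(0,0,1)$. We first work under $H_0$.

By (1), with $z=q(Y-\mu)/\sigma^2$,
$$l_t(\vartheta):=\log L_t(\vartheta)=\log f_{(\mu,\sigma)}(Y)-\frac{q^2}{2\sigma^2}+\log\{\cosh z+u(t)\sinh z\}.$$
For $|u|\le1$, we have $\cosh z+u\sinh z\ge e^{-|z|}$. So $l_t$ and its derivatives of order at most three in $(\vartheta,u)$ are bounded by $Ce^{C|Y|}$, uniformly on the convex hull of $\Theta$.

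For large $n$ there are at most $n$ marker intervals. On each of them, take a $1/n$-net of the values of $(\vartheta,\alpha,\beta)$, with $O(n^5)$ points. Apply (F1) with large $p$ and a union bound on the nets, and use the derivative bounds between net points. With probability tending to one, the empirical means of $l_t$, of its gradient and of its Hessian in $\vartheta$ are then within $n^{-0.4}$ of their expectations, uniformly in $(t,\vartheta)$. We work on this event.

The law of $(Y,u(t))$ depends only on $(\alpha,\beta,\rho(t_{k-1},t_k))$. We have $\alpha,\beta\ge0$, $\alpha+\beta\le1$ and $\iota(t)\ge\rho^2(t,t_{k-1})\ge c$. These constraints, with $0\le\rho\le1$, define a compact set. On it, the Fisher information at $\vartheta_0$ is $\mathcal I_t=\operatorname{diag}(a\,\iota(t),1,2)$, which is bounded below.

The Kullback–Leibler divergence $\mathbb E\{l_t(\vartheta_0)-l_t(\vartheta)\}$ is continuous in $(\alpha,\beta,\rho,\vartheta)$. It vanishes only at $\vartheta=\vartheta_0$, because under $\vartheta$ the trait has mean $\mu$, variance $\sigma^2+q^2$ and fourth cumulant $-2q^4$. By compactness, the restricted and unrestricted maximum likelihood estimators converge to $\vartheta_0$, uniformly in $t$.

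Near $\vartheta_0$, the empirical Hessian is uniformly negative definite. The empirical mean gradient $\mathbf g_t$ at $\vartheta_0$ is $O(n^{-0.4})$. Both estimators are therefore within $O(n^{-0.4})$ of $\vartheta_0$. At that distance, the log-likelihood increment equals
$$n\,\mathbf g_t^\top(\vartheta-\vartheta_0)-\frac n2(\vartheta-\vartheta_0)^\top\mathcal I_t(\vartheta-\vartheta_0)+O(n^{-0.2}).$$
Maximize with and without the constraint $q=0$. Since $\mathcal I_t$ is diagonal, we obtain
$$\sup_t|\Lambda_n(t)-S_n^2(t)|\le Cn^{-0.2}\tag{10}$$
with probability tending to one under $H_0$.

Under the alternative, the likelihood ratio of one pair $(Y,X)$ with respect to $H_0$ is $e^{YG-G^2/2}$. For $n$ individuals, its second moment under $H_0$ is $(\mathbb Ee^{G^2})^n\le e^{nh^2}$, which is bounded. By the Cauchy–Schwarz inequality, (10) still holds with probability tending to one.

Finally, a maximal coupling gives $\mathbb P\{S_n(\cdot)\ne V_n(\cdot)\}=d_n$, and $d_n\to0$ by Corollary 2.2. ∎

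### A.8. Moment calculations: proof of Lemma A.1

Let $M$ denote a quantity of the form $Ce^{C|Y|}$, which may change from line to line. Each of its moments is bounded uniformly for $h\le1$.

Let $\mathbb E_k$ denote integration over the genome under the Haldane law given $X_1,\dots,X_k$, with $Y$ held fixed. Put $\mathcal L=e^{YG-G^2/2}$ and $R=\mathcal L-1-YG$. Then
$$\mathcal L^{\pm1}\le M,\qquad|\mathcal L-1|\le hM,\qquad|R|\le h^2M .$$
For a function $F$ of the genome, Bayes' formula reads
$$\mathbb E[F\mid Y,X_1,\dots,X_{k-1}]=\mathbb E_{k-1}[F\mathcal L]\,/\,\mathbb E_{k-1}\mathcal L .\tag{11}$$

Let $u_k$ and $\tau_k$ be the mean and variance of $U_k$ under this conditioning, so that $\tau_k=p_k(1-p_k)/\{r_k(1-r_k)\}$. Applying (11) to $B_k$ and $1-B_k$ gives
$$|p_k-r_k|\le r_khM,\qquad M^{-1}\le\tau_k\le M,\qquad|\tau_k-1|\le hM,\qquad|u_k|\le hM .\tag{12}$$
This proves (f). The symmetry $X\mapsto-X$ changes the signs of $G$ and of every $U_k$. Hence
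$$\mathbb EG=\mathbb E[G^2U_k]=\mathbb E[GU_k^2]=0.\tag{13}$$

**(a)** By (2) and (13), $\mathbb ED=\mathbb E\psi_2(G)=1+O(h^2)$. The second bound is (F1).

**(b)** Since $WY=\sqrt a\,W^2$,
$$\mu_k-D\nu_k=n^{-1/2}\sum_jW_j(u_{jk}-Y_j\theta_k).$$
It therefore suffices to prove
$$\sum_k\mathbb E[W^2(u_k-Y\theta_k)^2]\le Ch^4,\qquad\sum_k\big(\mathbb E[W(u_k-Y\theta_k)]\big)^2\le Ch^6.\tag{14}$$

We first note that $\mathbb E_{k-1}[GU_k]$ is not random, and so equals $\theta_k$. This is clear for $k=1$. Let $k\ge2$. If $t\le t_{k-1}$, then $\mathbb E_{k-1}[X(t)U_k]=0$. If $t>t_{k-1}$, then $X(t)U_k$ depends only on the Poisson increments after $t_{k-1}$.

By (11), it follows that
$$|u_k-Y\theta_k|\le M\big(h|\theta_k|+|\mathbb E_{k-1}[RU_k]|\big).$$
Given the previous markers, $\{1,U_k\}$ is an orthonormal basis of the functions of $X_k$. So $U_k\mathbb E_{k-1}[RU_k]=\mathbb E_kR-\mathbb E_{k-1}R$. By orthogonality of martingale increments,
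$$\sum_k\mathbb E_0\big[(\mathbb E_{k-1}[RU_k])^2\big]\le\mathbb E_0R^2\le h^4M .$$
The law of $(Y,X)$ has density $\mathcal L\le M$ with respect to the product of $\mathcal N(0,1)$ and the Haldane law. Integrating in $Y$ proves the first part of (14).

Let $\tilde\psi$ be $\psi_1$ minus its Taylor polynomial of degree two at $0$. By (2) and (13),
$$\mathbb E[W(u_k-Y\theta_k)]=\mathbb E[\psi_1(G)U_k]-\sqrt a\,\theta_k\,\mathbb ED=\mathbb E[\tilde\psi(G)U_k]+\sqrt a\,\theta_k(1-\mathbb ED).$$
Since $|\tilde\psi(G)|\le Ch^3$, Bessel's inequality and (a) give the second part of (14).

**(c)** The difference $v_k-D$ is the average of the variables $W_j^2(\tau_{jk}-1)$. By (12) and (F1), its centered part has $L^p$ norm at most $Ch/\sqrt n$. Its mean is
$$\mathbb E[\psi_2(G)(U_k^2-1)]-\mathbb E[W^2u_k^2].$$
By (13), the constant and linear terms of $\psi_2$ contribute nothing. Since $\mathbb E|U_k^2-1|\le2$, the first expectation is $O(h^2)$. The second is $O(h^2)$ by (12).

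**(d)** The third conditional cumulant of $U_k$ is
$$-\frac{X_{k-1}\tau_k(1-2p_k)}{\sqrt{r_k(1-r_k)}}=-\frac{X_{k-1}(1-2r_k)}{\sqrt{r_k(1-r_k)}}+O\big(hMr_k^{-1/2}\big).$$
The main term vanishes for $k=1$. For $k\ge2$, we have $\mathbb E[W^3X_{k-1}]=\mathbb E[\psi_3(G)X_{k-1}]=O(h)$. Now $\sqrt n\,\kappa_{3,k}$ is the average over individuals of $W^3$ times this cumulant. Hence (F1) gives $\|\kappa_{3,k}\|_p\le C\bar h\sqrt{\delta_k}$.

The fourth conditional cumulant of $U_k$ is
$$\frac{\tau_k\{1-6p_k(1-p_k)\}}{r_k(1-r_k)}=\frac{1+O\{(h+r_k)M\}}{r_k}.$$
Since $\mathbb EW^4=w_4+O(h)$, (F1) gives
$$\|\kappa_{4,k}-w_4\delta_k\|_p\le C\delta_k(\bar h+r_k)\le C\bar h\sqrt{\delta_k}.$$
The last step uses $\delta_k\le1$ and $\delta_kr_k=1/n\le\bar h\sqrt{\delta_k}$.

**(e)** The conditional $\ell$-th absolute central moment of $U_k$ is at most $\tau_k\{r_k(1-r_k)\}^{1-\ell/2}$. Therefore
$$L_{\ell,k}\le C\delta_k^{\ell/2-1}\,\frac1n\sum_j|W_j|^\ell\tau_{jk},$$
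and the claim follows from (12). ∎
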